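# Rounding the Data: A Short Proof of the Learnability of the Simplified DPK Stress with Bounded Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives an elementary proof of the learnability theorem of Hu, Yang and Yuan for the simplified DPK network, a symmetric model of the first Piola-Kirchhoff stress. As in their proof, the data, weights, unit outputs and virtual atoms are bounded, and the activation is Lipschitz continuous. We round the data to a grid, after which one variance computation controls all networks at once. The resulting sample size is explicit and independent of the distribution, though far from sharp. An example shows that the bound on the virtual atoms cannot be removed.

**AMS subject classifications:** 68T07, 68Q32, 65Z05

**Key words:** Piola-Kirchhoff stress, deep neural networks, learnability, empirical measure.

## 1 Introduction

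Multiscale simulation of a crystal calls for many evaluations of an atomistic stress, so it is attractive to replace this stress by a trained network. Hu, Yang and Yuan [1] introduced such a network, called DPK, together with a simplified version for practical use. Both satisfy frame-indifference and material symmetry exactly. The principal theoretical result of that work [1, Theorem 2.5] is that the simplified DPK is learnable: given enough samples, a near minimizer of the training error is, with high probability, a near minimizer of the expected error. Its proof combines a bound on the fat-shattering dimension of networks [2], repeated use of a composition theorem for this dimension [3], and a uniform convergence theorem [2]. We know of no other published proof.

General learning theory suggests two shorter routes. The first approximates the hypothesis class by a finite one, using compactness of the parameters [4] or equicontinuity and covering numbers [5, 6]. It then applies a law of large numbers to each member and takes a union bound. The second, the robustness method of Xu and Mannor [7], partitions the sample space and invokes the Bretagnolle-Huber-Carol inequality, which is an exponential tail bound combined with a union bound over all sets of cells.

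In this article we keep the partition of the second route and dispense with the rest. No finite approximation of the class, compactness theorem, exponential inequality or union bound is needed. The only probabilistic facts used are the variance of a binomial variable and Markov's inequality. The device of controlling Lipschitz functions through the second moments of cell counts is not ours. It goes back to Dudley [8], and a recent use is [9, Lemma 13]. Our observation is that its crudest form, with a single grid, already proves the whole theorem. The paper offers the following:

- A self-contained proof of learnability, under the boundedness and Lipschitz assumptions used in [1], with an explicit sample size.
- An example showing that the theorem fails without a bound on the virtual atoms. In [1] this bound is assumed in the proof but omitted from the statement.
- A direct proof of the companion approximation result [1, Theorem 2.3], for potentials of class $W^{2,\infty}$ that are symmetric in all their arguments.

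Section 2 states and proves the learnability theorem. Section 3 gives the example, and Section 4 draws conclusions. The approximation result is independent of these sections and is placed in the appendix.

## 2 Learnability of symmetric neural networks for PK stress

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the largest absolute value of an entry. The Frobenius norm of a $3\times3$ matrix $\mathbf A$ is at most $3\|\mathbf A\|$. Hence, for $\mathbf v,\mathbf w\in\mathbb R^3$,

$$|\mathbf A\mathbf w|\le 3\|\mathbf A\|\,|\mathbf w|,\qquad \|\mathbf v\otimes\mathbf w\|\le|\mathbf v|\,|\mathbf w|. \tag{2.1}$$

### 2.1 Simplified DPK and the learning problem

Let $G_p\subset O(3)$ be the point group of the crystal. The *virtual atoms* $\tilde{\mathbf w}_1,\dots,\tilde{\mathbf w}_M$ are the images under $G_p$ of finitely many trainable vectors.

**Definition 2.1** (Simplified DPK [1]). *For a dense neural network $\tilde g:\mathbb R\to\mathbb R$, the simplified DPK stress at the deformation gradient $\mathbf F$ is*

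$$\mathbf P(\mathbf F)=\sum_{i=1}^M\tilde g(|\mathbf F\tilde{\mathbf w}_i|)\,(\mathbf F\tilde{\mathbf w}_i)\otimes\tilde{\mathbf w}_i. \tag{2.2}$$

A sample is a deformation-stress pair $z=(\mathbf F,\mathbf Y)$ in the cube

$$Z=[-1,1]^{3\times3}\times[-1,1]^{3\times3}=[-1,1]^{18}.$$

Let $z^1,\dots,z^m$ be independent samples from a distribution $D$ on $Z$. The loss, the expected error and the training error of $\mathbf P$ are

$$h_{\mathbf P}(z)=\frac19\sum_{\alpha,\beta=1}^3\big|\mathbf P_{\alpha\beta}(\mathbf F)-\mathbf Y_{\alpha\beta}\big|,\qquad R(\mathbf P)=\int_Z h_{\mathbf P}\,dD,\qquad R_m(\mathbf P)=\frac1m\sum_{j=1}^m h_{\mathbf P}(z^j).$$

An approximate sample error minimization algorithm for a class $\mathcal A$ returns an element whose training error is within a prescribed tolerance of the infimum. As in [1, (A.16)], the tolerance for accuracy $\epsilon$ is $\epsilon/3$, so the output $\mathbf P^*\in\mathcal A$ satisfies

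$$R_m(\mathbf P^*)\le\inf_{\mathbf P\in\mathcal A}R_m(\mathbf P)+\frac\epsilon3. \tag{2.3}$$

**Theorem 2.1** (Learnability of simplified DPK). *Let $\mathcal A$ be a nonempty class of functions (2.2), each with at most $M$ virtual atoms, all satisfying $|\tilde{\mathbf w}_i|\le r$. Suppose that $\tilde g$ has $l$ layers and $N_w$ weights of absolute value at most $V$, that its activation functions are $L$-Lipschitz, and that every unit, including the output, takes values in $[-b,b]$. Given $\epsilon,\delta>0$, set*

$$\Lambda=\big(\max\{1,L\}\,N_wV\big)^l,\qquad K=1+3Mr^2(b+3r\Lambda),\qquad k=\lceil 9K/\epsilon\rceil,\qquad m_0=k^{20}/\delta .$$

*Then for every distribution $D$ on $Z$ and every $m>m_0$, with probability at least $1-\delta$, every $\mathbf P^*\in\mathcal A$ satisfying (2.3) obeys*

$$R(\mathbf P^*)<\inf_{\mathbf P\in\mathcal A}R(\mathbf P)+\epsilon. \tag{2.4}$$

This contains [1, Theorem 2.5]. The proof given there assumes $\|\tilde{\mathbf w}_i\|_1<V$ (see [1, Theorem A.1]), so one may take $r=V$. We do not need the further conditions $l\ge2$, $L>1/V$, $V<1$ and $b<1$, nor the upper bound on $\epsilon$, which occur in that statement or its proof. We also need no bound on the biases.

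### 2.2 Proof by rounding the data

The architecture enters only through the following estimate.

**Lemma 2.1** (Regularity of the loss). *Under the assumptions of Theorem 2.1, for all $\mathbf P\in\mathcal A$ and $z,z'\in Z$,*

$$|h_{\mathbf P}(z)-h_{\mathbf P}(z')|\le K\|z-z'\|,\qquad 0\le h_{\mathbf P}(z)\le K .$$

*Proof.* Each layer multiplies the Lipschitz constant in the maximum norm by at most $\max\{1,L\}N_wV$, so $\tilde g$ is $\Lambda$-Lipschitz. Put $\mathbf x=\mathbf F\tilde{\mathbf w}_i$ and $\mathbf x'=\mathbf F'\tilde{\mathbf w}_i$. By (2.1),

$$\big|\tilde g(|\mathbf x|)\mathbf x-\tilde g(|\mathbf x'|)\mathbf x'\big|\le\big(b+\Lambda|\mathbf x'|\big)|\mathbf x-\mathbf x'|\le 3r(b+3r\Lambda)\|\mathbf F-\mathbf F'\|.$$

Taking the tensor product with $\tilde{\mathbf w}_i$ and summing over $i$ gives $\|\mathbf P(\mathbf F)-\mathbf P(\mathbf F')\|\le(K-1)\|\mathbf F-\mathbf F'\|$. Therefore

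$$|h_{\mathbf P}(z)-h_{\mathbf P}(z')|\le\|\mathbf P(\mathbf F)-\mathbf P(\mathbf F')\|+\|\mathbf Y-\mathbf Y'\|\le K\|z-z'\|.$$

The second claim follows by taking $z'=0$, where $h_{\mathbf P}$ vanishes. $\square$

*Proof of Theorem 2.1.* Partition $Z$ into $k^{18}$ cubic cells $C$ of side $2/k$, with centers $z_C$. Let $p_C=D(C)$, and let $\hat p_C$ be the fraction of the samples lying in $C$. Since $m\hat p_C$ is binomial,

$$E\sum_C(\hat p_C-p_C)^2=\sum_C\frac{p_C(1-p_C)}m\le\frac1m .$$

By Markov's inequality, with probability at least $1-\delta$,

$$\sum_C(\hat p_C-p_C)^2\le\frac1{m\delta}<k^{-20}. \tag{2.5}$$

This event does not refer to any network. Assume that it occurs, and take any $\mathbf P\in\mathcal A$. By Lemma 2.1, rounding each point to the center of its cell changes each of $R(\mathbf P)$ and $R_m(\mathbf P)$ by at most $K/k$. The Cauchy-Schwarz inequality and (2.5) then give

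$$|R(\mathbf P)-R_m(\mathbf P)|\le\frac{2K}k+\Big|\sum_C h_{\mathbf P}(z_C)(p_C-\hat p_C)\Big|<\frac{2K}k+Kk^{9}\cdot k^{-10}=\frac{3K}k\le\frac\epsilon3 .$$

Using this bound twice, together with (2.3), we obtain

$$R(\mathbf P^*)<R_m(\mathbf P^*)+\frac\epsilon3\le\inf_{\mathcal A}R_m+\frac{2\epsilon}3\le\inf_{\mathcal A}R+\epsilon.\qquad\square$$

The bound $|\tilde g|\le b$ was used only at the arguments $|\mathbf F\tilde{\mathbf w}_i|$ with $\|\mathbf F\|\le1$. The theorem therefore applies to ReLU networks whose output is bounded by $b$ at these arguments.

## 3 An example with unbounded virtual atoms

We now show that bounds on $\tilde g$ alone do not suffice. Let $\sigma(s)=\min\{1,\max\{0,s\}\}$, and consider the two-layer network

$$\tilde g(t)=\sigma(\sigma(1-t)),$$

which equals $\max\{0,1-t\}$ for $t\ge0$. It meets all the conditions on $\tilde g$ in [1, Theorem 2.5], with $L=b=1$ and $V=3$. For $\lambda\ge1$, let $\mathbf P_\lambda$ be the stress (2.2) whose virtual atoms form the $G_p$-orbit of $\lambda\mathbf e_1$.

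**Proposition 3.1** (Failure without a bound on the atoms). *Let $\mathcal A$ contain the zero stress and all $\mathbf P_\lambda$, $\lambda\ge1$. There is a distribution $D$ on $Z$ such that, for every $m$, almost surely some exact minimizer $\mathbf P^*$ of $R_m$ satisfies*

$$R(\mathbf P^*)\ge\inf_{\mathcal A}R+\frac1{54}.$$

*Proof.* Let $D$ be the law of $(t\mathbf I,\mathbf 0)$, with $t$ uniform on $(0,1)$. The zero stress shows that $\inf_{\mathcal A}R=0$. The orbit of $\mathbf e_1$ consists of unit vectors $\mathbf u_i$, so

$$\mathbf P_\lambda(t\mathbf I)=\lambda^2t\max\{0,1-\lambda t\}\,\mathbf S,\qquad \mathbf S=\sum_i\mathbf u_i\otimes\mathbf u_i .$$

Since $\sum_{\alpha,\beta}|\mathbf S_{\alpha\beta}|\ge\operatorname{tr}\mathbf S\ge1$, for every $\lambda\ge 1$ we have

$$R(\mathbf P_\lambda)\ge\frac19\int_0^{1/\lambda}\lambda^2t(1-\lambda t)\,dt=\frac1{54}.$$

Given the sampled values $t_1,\dots,t_m$, choose $\lambda=1/\min_jt_j$. Then $\mathbf P_\lambda$ vanishes at every sample, so $R_m(\mathbf P_\lambda)=0$, and we may take $\mathbf P^*=\mathbf P_\lambda$. $\square$

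## 4 Conclusions

Under the boundedness and Lipschitz assumptions of Theorem 2.1, the learnability of the simplified DPK follows from one Lipschitz estimate and one variance computation. The bound on the virtual atoms is an essential hypothesis. The price of the short argument is the size of $m_0$, which grows like $\epsilon^{-20}\delta^{-1}$. This suffices for the theorem, which asserts the existence of a finite $m_0$ independent of the distribution, but capacity arguments are preferable when a good rate is wanted.

## Appendix

The approximation theorem [1, Theorem 2.3] is deduced there from a Sobolev approximation theorem for ReLU networks [10]. Since it makes no claim on the size of the network, a direct construction is enough. We use the familiar approximation of a smooth function by a difference of two maxima of affine functions, and the realization of such maxima by ReLU networks; see, e.g., [11].

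Let $\mathbf X_1,\dots,\mathbf X_M$ be the bond vectors of a finite crystal of volume $\Omega$, with $0<|\mathbf X_i|<1$. As in the proof in [1], this list is permuted by $G_p$ and serves, with its repetitions, as the list of virtual atoms. Put $Q=(0,1)^M$ and $x(\mathbf F)=(|\mathbf F\mathbf X_1|,\dots,|\mathbf F\mathbf X_M|)$. For a function $f$ on $Q$, define

$$\mathbf P[f](\mathbf F)=\sum_{i=1}^M\partial_if(x(\mathbf F))\,\frac{\mathbf F\mathbf X_i}{|\mathbf F\mathbf X_i|}\otimes\mathbf X_i .$$

The virial stress of a potential $U$ is $\mathbf P[U/\Omega]$. The full DPK stress of a network $g$ is $\mathbf P[\bar g]$, where $\bar g$ is the average of $g\circ\tau$ over all permutations $\tau$ of the $M$ coordinates. Derivatives of ReLU networks are computed by the chain rule, with any value in $[0,1]$ for $\mathrm{ReLU}'(0)$.

**Theorem A.1** (Approximation of DPK). *Let $U\in W^{n,\infty}(Q)$ for an integer $n\ge2$, and suppose that $U$ is invariant under all permutations of its $M$ arguments. For every $\epsilon>0$ there is a ReLU network $g$ such that, in the Frobenius norm,*

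$$\big\|\mathbf P[U/\Omega](\mathbf F)-\mathbf P[\bar g](\mathbf F)\big\|_F\le\epsilon\qquad\text{whenever }x(\mathbf F)\in Q .$$

The symmetry assumed here is the one used in [1, (2.24)]. It is stronger than invariance under relabeling of the atoms.

*Proof.* Since $Q$ is convex, $\nabla U$ is $\kappa$-Lipschitz for some $\kappa>0$. Write $U=\Phi_1-\Phi_2$, with $\Phi_1=U+\kappa|x|^2$ and $\Phi_2=\kappa|x|^2$. Let $\Phi$ be either function, and let $T_y$ be its tangent plane at $y$. Then $\nabla\Phi$ is $3\kappa$-Lipschitz, and

$$\frac\kappa2|x-y|^2\le\Phi(x)-T_y(x)\le\frac{3\kappa}2|x-y|^2,\qquad x,y\in Q. \tag{A.1}$$

Choose a finite set $\Gamma\subset Q$ such that every point of $Q$ lies within distance $\eta$ of $\Gamma$, and put $\hat\Phi=\max_{y\in\Gamma}T_y$. Suppose $y$ attains this maximum at $x$. Comparing $y$ with the point of $\Gamma$ nearest to $x$ in (A.1) gives $|x-y|\le\sqrt3\,\eta$. Hence

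$$|\nabla T_y-\nabla\Phi(x)|=|\nabla\Phi(y)-\nabla\Phi(x)|\le6\kappa\eta. \tag{A.2}$$

We have $\max\{a,a'\}=a+\mathrm{ReLU}(a'-a)$. Moreover, a quantity $a$ bounded on $Q$ can be carried through a layer as $\mathrm{ReLU}(a+c)-c$, with $c>\sup_Q|a|$. Iterating these two operations realizes $g_0=\hat\Phi_1-\hat\Phi_2$ on $Q$ as a dense ReLU network.

At each maximum of two terms, the chain rule returns the gradient of the larger term, or a convex combination of the two gradients in a tie. By induction, $\nabla\hat\Phi(x)$ is a convex combination of the slopes of planes attaining the maximum at $x$. Thus (A.2) gives $|\nabla g_0-\nabla U|\le12\kappa\eta$ at every point of $Q$.

Permutations are orthogonal maps that preserve $Q$ and $U$, so the same bound holds for $\bar g_0$. Each tensor $(\mathbf F\mathbf X_i/|\mathbf F\mathbf X_i|)\otimes\mathbf X_i$ has Frobenius norm $|\mathbf X_i|<1$. For $g=g_0/\Omega$, the error is therefore at most $12\kappa\eta M/\Omega$. It remains to take $\eta=\epsilon\Omega/(12\kappa M)$. $\square$

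## References

[1] T. Hu, J. Z. Yang and C. Yuan, *DPK: Deep neural network approximation of the first Piola-Kirchhoff stress*, Adv. Appl. Math. Mech., 16(1) (2024), pp. 75–100.

[2] M. Anthony and P. L. Bartlett, *Neural Network Learning: Theoretical Foundations*, Cambridge University Press, 1999.

[3] O. Asor, H. H. Duan and A. Kontorovich, *On the additive properties of the fat-shattering dimension*, IEEE Trans. Neural Netw. Learn. Syst., 25(12) (2014), pp. 2309–2312.

[4] R. I. Jennrich, *Asymptotic properties of non-linear least squares estimators*, Ann. Math. Statist., 40(2) (1969), pp. 633–643.

[5] R. Ranga Rao, *Relations between weak and uniform convergence of measures with applications*, Ann. Math. Statist., 33(2) (1962), pp. 659–680.

[6] N. Golowich, A. Rakhlin and O. Shamir, *Size-independent sample complexity of neural networks*, arXiv:1712.06541, (2017).

[7] H. Xu and S. Mannor, *Robustness and generalization*, Mach. Learn., 86 (2012), pp. 391–423.

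[8] R. M. Dudley, *The speed of mean Glivenko-Cantelli convergence*, Ann. Math. Statist., 40(1) (1969), pp. 40–50.

[9] M. More, A. Das, J. Ponde, H. Mandal, V. Varadarajan and D. Gupta, *Does order matter: Connecting the law of robustness to robust generalization*, arXiv:2602.20971, (2026).

[10] I. Gühring, G. Kutyniok and P. Petersen, *Error bounds for approximations with deep ReLU neural networks in $W^{s,p}$ norms*, Anal. Appl., 18(5) (2020), pp. 803–859.

[11] A. Siahkamari, A. Gangrade, B. Kulis and V. Saligrama, *Piecewise linear regression via a difference of convex functions*, arXiv:2007.02422, (2020).
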